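\documentclass[oneside,a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremSB}{Silverman--Brown Theorem}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ar}{\mathrm{area}}
\newcommand{\pe}{\mathrm{peri}}
\newcommand{\ta}{\mathrm{tang}}

\begin{document}

\title[Coincidence of extremal random polygons]{Coincidence of Extremal Random Polygons\\ and a Poisson Limit for the Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Koroleva and Nikitin studied four statistics of $n$ independent uniform points on a circle: the largest perimeter and area of an inscribed $m$-gon with vertices at these points, and the smallest perimeter and area of a circumscribed $m$-gon touching the circle at these points. They found the limit laws of the four values for fixed $m$.

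We ask whether the four extrema are attained on the \emph{same} $m$ points. For every $3\le m\le n$ we prove that this fails with probability at most $Cn^{-1}\log^K(en/m)$, with absolute constants $C$ and $K$. We then consider all $m$ at once. The number of values of $m$ for which it fails converges in distribution, without normalization, to a Poisson law with positive finite mean. With probability tending to one, the points of maximal perimeter solve, for every $m$, either the inscribed area problem or both circumscribed problems. The Poisson mean is expressed as a limit of integrals.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{$U$-max-statistics and random polygons}

A $U$-max-statistic is the maximum of a symmetric kernel of degree $m$ over all $m$-element subsets of a sample. Lao and Mayer \cite{LM} introduced these statistics, and the largest perimeter of a random inscribed triangle was among their first examples.

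Let $U_1,\dots,U_n$ be independent and uniformly distributed on the unit circle. Any $m$ of them cut the circle into arcs $\theta_1,\dots,\theta_m$. They are the vertices of an inscribed polygon and the points of tangency of a circumscribed one. The perimeter and area of the first polygon, and the perimeter and area of the second, are equal to $\sum_k g(\theta_k)$ with
\begin{equation}\label{four}
g(\theta)=2\sin\frac\theta2,\qquad \frac12\sin\theta,\qquad 2\tan\frac\theta2,\qquad \tan\frac\theta2
\end{equation}
respectively. The last two functions are read as $+\infty$ for $\theta\ge\pi$. One maximizes the first two sums and minimizes the last two. The following theorem is due to Koroleva and Nikitin \cite{KN}; we write its constant as in \cite{NS}.

\begin{theoremA}
Let $m\ge3$ be fixed, let $g$ be one of the functions \eqref{four}, and let $H_n$ be the corresponding extremal value. Then for $t>0$
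$$
\lim_{n\to\infty}\P\Big\{n^{\frac{2m}{m-1}}\big|H_n-mg(2\pi/m)\big|\le t\Big\}=1-\exp\big\{-t^{\frac{m-1}2}/\mathcal K_m(g)\big\},
$$
where $\mathcal K_m(g)=m^{3/2}\big(2\pi|g''(2\pi/m)|\big)^{\frac{m-1}2}\,\Gamma\big(\frac{m+1}2\big)$.
\end{theoremA}

Nikitin and Polevaya \cite{NP} treated non-uniform samples, Nikitin and Simarova \cite{NS} general smooth kernels on the circle, and Simarova \cite{Si} beta-distributed points. These papers keep the degree fixed and describe the extremal value. Their method is Poisson approximation, of which we shall need the following case \cite{SB}.

\begin{theoremSB}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d., let $N=N(n)\to\infty$, and let $A_n$ be symmetric measurable sets of pairs. Suppose that
$$
\tbinom N2\P\{(\zeta_1,\zeta_2)\in A_n\}\to\mu,\qquad N^3\,\P\{(\zeta_1,\zeta_2)\in A_n,\ (\zeta_1,\zeta_3)\in A_n\}\to0 .
$$
Then the number of pairs $i<j\le N$ with $(\zeta_i,\zeta_j)\in A_n$ is asymptotically Poisson with mean $\mu$.
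\end{theoremSB}

\subsection{Where are the extrema attained?}

The paper \cite{KN} ends with the observation that its four constants agree in pairs as $m\to\infty$. This suggests comparing the four extremal polygons themselves. Denote by $S_m^{\pe}$ and $S_m^{\ar}$ the vertex sets of the inscribed $m$-gons of maximal perimeter and area. The two circumscribed problems are proportional, and we denote their optimal set of tangency points by $S_m^{\ta}$. Ties are broken by any fixed rule. Call $m\in\{3,\dots,n\}$ \emph{exceptional} if these three sets are not all equal. How many exceptional values does a random sample have?

For fixed $m$ one expects agreement, because the Hessians of the kernels at the regular polygon are proportional. For growing $m$ there are a great many nearly optimal polygons, and one different vertex is enough to make $m$ exceptional. Nevertheless the following holds (Theorem \ref{t3}).

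\begin{quote}
\emph{As $n\to\infty$, the number of exceptional values among all $m=3,\dots,n$ converges in distribution to a Poisson law with positive finite mean.}
\end{quote}

In particular, the probability that the four problems have a common solution for every $m$ tends to a limit strictly between $0$ and $1$. The exceptions are of two asymptotically independent kinds: either $S_m^{\ar}$ alone or $S_m^{\ta}$ alone differs from the other two sets. The two Poisson means are in the ratio $1:3$.

We prove this for a class of kernels, introduced in Section \ref{s2}. Section \ref{s3} bounds the probability of disagreement for each $m$. There we interpolate between two kernels and count the changes of the optimal set by a formula of Kac--Rice type, after which an integration by parts reduces the count to the Laplacian of the optimal value. Section \ref{s4} gives the Poisson limit, Section \ref{s5} returns to perimeters and areas, and Section \ref{s6} discusses the constants.

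We know of no earlier work on this question, but several of our tools are classical. The convexity and interlacing in Lemma \ref{l21} go back to Dowker \cite{Do}; see \cite{AT} for their relation to twist maps. For finite point sets, interlacing appears in \cite{BDDG} and the device of charging a price per vertex in \cite{AST}. Lemma \ref{l41}(i) adapts the isolation argument, which bounds the gap between the two best solutions of a linear problem with random coefficients \cite{BV,Fr}. Near-optimal solutions and approximate stability in other random optimization problems are studied in \cite{ABL,CR}.

\section{Costs and optimal sets}\label{s2}

Call a function $c$ an \emph{admissible cost} if $c(0)=c'(0)=0$ and $c''(\theta)=\theta h(\theta)$, where $h$ is smooth, even, positive, constant outside a compact set, and $h(0)=6$. Then
$$
c(\theta)=\theta^3+\tau\theta^5+O(\theta^7),\qquad\theta\to0,
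$$
and we call $\tau$ the \emph{index} of $c$. For a nonempty subset $S$ of the sample put $H(S)=\sum c(y)$, the sum being over the lengths $y$ of the arcs into which $S$ cuts the circle. Let $F(m)$ be the minimum of $H(S)$ over $|S|=m$, and call the minimizers \emph{optimal $m$-sets}. The arcs of the whole sample are called \emph{spacings}.

It is convenient to dilate the circle to a length $T$ close to $n$. We then replace $c(y)$ by $(T/2\pi)^3c(2\pi y/T)$, keeping the letter $c$; the optimal sets do not change. In what follows $C$ denotes positive constants depending only on the costs considered, and $A\asymp B$ means $B/C\le A\le CB$. We have $c''(y)\asymp y$ for $y\ge0$, uniformly in $T$ and over convex combinations of two given costs. Integration gives, for $y,b\ge0$,
\begin{gather}
c(y+b)-c(y)-c(b)\asymp yb(y+b),\qquad |c'(y)-c'(b)|\asymp|y^2-b^2|,\label{gain}\\
c(y)-c(b)-c'(b)(y-b)\asymp\Phi_b(|y-b|),\qquad \Phi_b(d):=(b+d)d^2.\label{breg}
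\end{gather}

\begin{lemma}\label{l21}
{\rm(i)} The sequence $F(m)$ is strictly decreasing and convex. The same is true for points on a segment, if both ends are required to belong to $S$.

{\rm(ii)} If $S,S'$ are optimal $m$-sets, then two neighbouring points of $S\cup S'$ cannot both lie in $S\setminus S'$.

{\rm(iii)} For $m\ge3$ the optimal $m$-set is almost surely unique.
\end{lemma}

\begin{proof}
Strict decrease follows from \eqref{gain}. Since $c(y)=\int_0^\infty(y-u)_+c''(u)\,du$,
$$
H(S)=\int_0^T\!\!\int_0^T\one\{S\cap(x,x+u]=\emptyset\}\,dx\;c''(u)\,du .
$$
Let $|S|+|S'|=2m$. List the points of both sets in cyclic order, writing common points twice. The entries in odd and in even places form two $m$-sets $S^o$ and $S^e$. An arc containing $j$ entries misses exactly $(2-j)_+$ of the sets $S^o,S^e$, and at least $(2-j)_+$ of the sets $S,S'$. Hence
$$
2F(m)\le H(S^o)+H(S^e)\le H(S)+H(S').
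$$
Taking $|S|=m-1$ and $|S'|=m+1$ gives (i). For a segment we identify the two ends; the resulting common point lies in both $S^o$ and $S^e$. The second inequality is strict if two neighbouring points lie in $S\setminus S'$, and this gives (ii).

For (iii) fix the cyclic order of the labelled points $x_1,\dots,x_n$ and two different $m$-sets of labels. Some $x_i,x_j$ are neighbours in $S$ and not in $S'$. Then $\partial_i\partial_j(H(S)-H(S'))=-c''(y)\ne0$, where $y$ is the arc between them. Thus $H(S)-H(S')$ vanishes only on a null set.
\end{proof}

We write $S_m(c)$ for the optimal $m$-set. By (i), if $m<n$ and $\lambda=F(m)-F(m+1)$, then every optimal $m$-set minimizes
\begin{equation}\label{lagr}
H(S)+\lambda|S|
\end{equation}
over all nonempty subsets of the sample. Conversely, for any $\lambda$, a minimizer of \eqref{lagr} is optimal for its cardinality.

\section{A prescribed number of vertices}\label{s3}

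\begin{theorem}\label{t1}
There is an absolute constant $K$ such that for any admissible costs $c_0,c_1$ and all $3\le m\le n$
$$
\P\{S_m(c_0)\ne S_m(c_1)\}\le\frac Cn\log^K\frac{en}m ,
$$
where $C$ depends only on $c_0$ and $c_1$.
\end{theorem}

The main step is Lemma \ref{l33}, a deterministic inequality for two sets which are optimal at the same time. We may assume that $n$ is large and $m<n$. In this section the circle is $\mathbb R/n\mathbb Z$, with distance $d$, and
$$
c_t=(1-t)c_0+tc_1,\qquad a=n/m,\qquad \ell=\log(ea),\qquad R=C_0a^2,
$$
where $C_0\ge1$ will be chosen in Lemma \ref{l32}. We write $H_t$ and $F_t$ for the quantities corresponding to $c_t$, $0\le t\le1$.

\subsection{Local irregularity of the sample}

A \emph{progression} with $r\ge1$ steps is a sequence of distinct points $u_0,\dots,u_r$ such that $d(u_{j+1},2u_j-u_{j-1})\le1/10$ for $0<j<r$. For a point $x$ and a finite set $Y$, let $Z(x,Y)$ be the largest of the numbers
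$$
1,\qquad |I|-\frac{d(x,I)}R,\qquad r-\frac{d(x,u_0)+d(x,u_1)}R,
$$
where $I$ runs over the spacings of $Y$ and $(u_0,\dots,u_r)$ over the progressions in $Y$. This function is Lipschitz in $x$ with constant $2/R$. For a point $v$ of the sample $X$ put $Z_v=Z(v,X\setminus\{v\})$. Let $\mathcal E$ be the event that all spacings of $X$ are at most $\sqrt n/4$ and all progressions in $X$ have fewer than $\sqrt n-1$ steps.

\begin{lemma}\label{l31}
For the sample point $v$ with any given label and for $z\ge1$ we have $\P\{Z_v>z\}\le CR^2e^{-z/4}$. Moreover $\P(\mathcal E^c)\le C/n$.
\end{lemma}

\begin{proof}
The spacing $I$ of $X\setminus\{v\}$ which begins at a given point $u$ exceeds $s$ with probability $(1-s/n)_+^{n-2}\le e^{-s/2}$. If $|I|-d(v,I)/R>z$, then $2|I|>z+d(v,u)/R$. Integrating over $u$, we see that the mean number of such spacings is at most $8Re^{-z/4}$. The mean number of progressions with $r$ steps and with $d(v,u_0),d(v,u_1)\le rR$ is at most $(2rR)^25^{1-r}$. Summation over $r>z$ proves the first claim. The second follows from the exponential tail of the spacings and the bound $n^25^{1-r}$ for the mean number of all progressions with $r$ steps.
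\end{proof}

\subsection{Arcs of an optimal set}

\begin{lemma}\label{l32}
Fix $t$ and a sample of distinct points, and put $\lambda=F_t(m)-F_t(m+1)$. Let $y$ be the length of an arc of an optimal $m$-set, and let $v$ be an endpoint of this arc. Then
\begin{equation}\label{crude}
y\le CaZ_v .
\end{equation}
On $\mathcal E$ there is a number $L$, not depending on the optimal set or on the arc, such that
\begin{equation}\label{fine}
|y-L|\le C\ell Z_v,\qquad 0<L\le C\lambda^{1/3},\qquad L=a\ \text{ if }\ m\le\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Write $c=c_t$ and $\sigma=\lambda^{1/3}$, and recall that our set minimizes \eqref{lagr}. Comparing with the deletion of a vertex, we see from \eqref{gain} that any two adjacent arcs have total length at least $\sigma/C$. Therefore $\sigma\le Ca$. If an arc is at least twice as long as each spacing in it, then its middle half contains a sample point. Comparing with the insertion of this point, we see that the arc is at most $C\sigma$.

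Let $r=\min(m,\lceil a\rceil)$, so that $2\le r\le2a$. Let $J$ be the chain of $r$ consecutive arcs which starts at $v$ with the given arc, and let $M$ be the largest spacing in $J$. All arcs of $J$ are at most $C(\sigma+M)$. Hence the length of $J$ is at most $Ca^2(1+M)\le R(1+M)/2$, if $C_0$ is large enough. It follows that $Z_v\ge M-(1+M)/2$. Thus $M\le3Z_v$, and \eqref{crude} is proved.

Take a subchain of $J$ with arcs $y_1,\dots,y_j$ of mean $\mu$. Divide it into $j'$ equal parts of length $\mu'=j\mu/j'$, and move each division point forward to the nearest sample point. We get arcs $y'_1,\dots,y'_{j'}$ with $|y_i'-\mu'|\le M$, and
\begin{equation}\label{comp}
\sum_{i\le j}(c(y_i)+\lambda)\le\sum_{i\le j'}(c(y'_i)+\lambda).
\end{equation}
Arcs of length zero may occur, but they only increase the right side.

For $j'=j$, \eqref{comp} and \eqref{breg} give $\sum\Phi_\mu(|y_i-\mu|)\le Cj\Phi_\mu(M)$. The function $\Phi_\mu$ is convex and increasing, and $\Phi_\mu(sM)\ge s^2\Phi_\mu(M)$ for $s\ge1$. By Jensen's inequality the mean of $|y_i-\mu|$ is at most $CM$. Apply this to the initial subchains with $r,\lceil r/2\rceil,\lceil r/4\rceil,\dots,1$ arcs. The mean arcs of successive subchains differ by at most $CM$, so the mean arc $\mu_J$ of $J$ satisfies
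$$
|y-\mu_J|\le C\ell M .
$$

If $m\le\sqrt n$, then $r=m$ and $\mu_J=a$, and we take $L=a$. Some arc has length at least $a\ge\sqrt n$, which on $\mathcal E$ exceeds $2M$. Hence $L\le C\sigma$.

If $m>\sqrt n$, then $r\ge a$. Define $L$ by $Lc'(L)-c(L)=\lambda$, so that $L\asymp\sigma$. If $M\ge L$, then $|y-L|\le CM$ at once. If $M<L$, the bounds on arcs found above give $\mu_J\asymp L$. Use \eqref{comp} for $J$ with $j'=\lceil r\mu_J/L\rceil\asymp r$. Then $|\mu'-L|\le L/j'\le C$. Since
$$
c(u)+\lambda-c'(L)u=c(u)-c(L)-c'(L)(u-L),
$$
we get $\sum_{i\le r}\Phi_L(|y_i-L|)\le Cr\Phi_L(M+C)$. Jensen's inequality now gives $|\mu_J-L|\le C(M+1)$, and \eqref{fine} follows.
\end{proof}

\subsection{Ties between optimal sets}

We identify subsets of the sample with their sets of labels. Then $H_t(S)$ is a smooth function of $t$ and of the positions of the points, as long as these are distinct. Let $\partial_v$ denote differentiation in the position of the point $v$.

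\begin{lemma}\label{l33}
Suppose that $\mathcal E$ holds and that $t\mapsto F_t(m)$ is not differentiable at some $t\in(0,1)$. Then there are optimal $m$-sets $S,S'$ for $c_t$ such that $G=H_t(S)-H_t(S')$ satisfies
\begin{equation}\label{key}
0<|\partial_tG|\le\frac C{n^2}\sum_{v\in X}(\ell Z_v)^K(\partial_vG)^2,
\end{equation}
where $K$ is an absolute constant.
\end{lemma}

\begin{proof}
Some pair of optimal sets has $\partial_tG\ne0$. Choose such a pair with the smallest symmetric difference. Let $\lambda$ and $L$ be as in Lemma \ref{l32}.

\emph{Step 1: cycles and corners.} If $S\cap S'\neq\emptyset$, the common points cut the circle into pieces. Call a piece a \emph{bubble} if it contains points of $S\triangle S'$. By Lemma \ref{l21}(ii) the points of $S$ and $S'$ alternate inside a bubble, so their numbers there differ by $0$ or $\pm1$. Call this difference the imbalance.

Both sets minimize \eqref{lagr}, and either may be replaced by the other inside a bubble. So in each bubble they give the same value to $\sum(c_t(y)+\lambda)$. Replacing $S$ by $S'$ in a family of bubbles of total imbalance zero therefore produces an optimal $m$-set $S''$. One of the pairs $(S,S'')$ and $(S'',S')$ has a nonzero derivative in $t$. By minimality there is either a single bubble, of imbalance $0$, or there are exactly two, of imbalances $+1$ and $-1$.

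To each bubble we attach a \emph{cycle} of arcs, which runs through the bubble along $S$ and returns along $S'$. If $S\cap S'=\emptyset$, we take two cycles, formed by all arcs of $S$ and by all arcs of $S'$. Two successive arcs of a cycle form a \emph{corner}, situated at the sample point where the cycle passes from one to the other. We claim that for a corner at $v$ with arcs $y,y'$
\begin{equation}\label{corner}
|y^2-y'^2|\le C|\partial_vG| .
\end{equation}
If $v$ carries only one corner, then $\partial_vG=\pm(c_t'(y)-c_t'(y'))$, and \eqref{gain} applies. Otherwise $v$ is a common point with a bubble on each side, it carries two corners, and
$$
\partial_vG=\big[c_t'(y_{\rm left})-c_t'(y'_{\rm left})\big]+\big[c_t'(y'_{\rm right})-c_t'(y_{\rm right})\big],
$$
where the primed arcs belong to $S'$. In both possible arrangements of bubbles, one neighbour of $v$ in $S\cup S'$ lies in $S\setminus S'$ and the other in $S'\setminus S$. Hence the two brackets have the same sign, and \eqref{corner} holds again.

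\emph{Step 2: the derivative in $t$.} Put $\psi=c_1-c_0$ and $\rho=\psi''/c_t''$. Then $\rho(u)$ is an even function of $u/n$ with bounded second derivative, so $|\rho(u)-\rho(b)|\le C|u^2-b^2|/n^2$. For $b>0$ let
$$
\chi_b(y)=\int_b^y(y-u)(\rho(u)-\rho(b))\,c_t''(u)\,du .
$$
This function differs from $\psi-\rho(b)c_t$ by an affine one. The sets $S$ and $S'$ have the same number of arcs, the same total length and the same cost. Therefore $\partial_tG=\sum_S\psi-\sum_{S'}\psi=\sum_S\chi_b-\sum_{S'}\chi_b$. Common arcs cancel, and for every $b>0$ we obtain
\begin{equation}\label{rem}
|\partial_tG|\le\frac C{n^2}\sum(y^2-b^2)^2|y-b|,
\end{equation}
the sum being over the arcs of the cycles.

Call a corner \emph{sharp} if its arcs differ by more than $1/10$. If there is only one cycle and it has no sharp corner, let $b$ be its shortest arc. In all other cases let $b=L$.

\emph{Step 3: walks.} Given $v$, write $A\preceq B$ if $A\le C(\ell Z_v)^KB$, with an absolute $K$ that may grow from line to line. Start from a corner at $v$ and walk along its cycle until meeting a sharp corner or returning to the initial corner. Let $y_1,\dots,y_k$ be the arcs passed. We claim that
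\begin{equation}\label{walk}
k\preceq1,\qquad |y_j-L|\preceq1\quad(1\le j\le k).
\end{equation}
Indeed, $|y_j-y_1|\le j/10$. The ends of the bubble split the walk into at most three legs, each following one polygon in one direction; a walk along a whole polygon is a single leg. The inner vertices of a leg are distinct and different from $v$. If there are at least two, they form a progression. If $j$ arcs precede the leg, then by \eqref{crude} its first two inner vertices are within $C(j+2)^2aZ_v$ of $v$. By the definition of $Z_v$ the leg has at most $C(j+2)^2Z_v$ arcs. Using this three times, we get $k\le CZ_v^7$. The second bound in \eqref{walk} now follows from \eqref{fine} applied to $y_1$.

\emph{Step 4: a cycle with a sharp corner.} Here $b=L$, and the cycle is covered by the walks which start, in a fixed direction, from its sharp corners. Let such a corner be at $v$ and have arcs $y_0,y_1$. Then $y_0+y_1>1/10$, and \eqref{walk} and \eqref{corner} give
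$$
y_j+L\preceq y_0+y_1\le10|y_0^2-y_1^2|\le C|\partial_vG| .
$$
So this walk contributes $\sum_j(y_j+L)^2|y_j-L|^3\preceq(\partial_vG)^2$ to the sum in \eqref{rem}.

\emph{Step 5: a cycle without sharp corners.} Let $v$ carry the corner with the largest value of $|y^2-y'^2|$. The walk from it covers all $k$ arcs of the cycle. If $y_-$ and $y_+$ are the shortest and longest of them, then \eqref{walk} and \eqref{corner} give
$$
y_+-y_-\preceq1,\qquad y_+^2-y_-^2\preceq|\partial_vG| .
$$
If $y_-\le b\le y_+$, the contribution of the cycle is therefore $\preceq(\partial_vG)^2$. This covers a bubble of imbalance zero, where $b=y_-$. It also covers a whole polygon: its vertices form a progression, so $m\le\sqrt n$ on $\mathcal E$, and $b=L=a$ is its mean arc.

There remains a bubble in which one set has $j$ arcs and the other $j+1$. Then $(j+1)y_-\le jy_+$, whence $y_+^2\le k(y_+^2-y_-^2)\preceq|\partial_vG|$. By Step 1 the costs of the two sets in the bubble differ by $\lambda$. Hence $\lambda\le Cky_+^3$, and $L\preceq y_+$ by \eqref{fine}. By \eqref{walk} the contribution of the cycle is $\preceq y_+^4\preceq(\partial_vG)^2$.

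Each point carries at most two corners, so \eqref{key} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The function $t\mapsto F_t(m)$ is a minimum of finitely many affine functions. If it is differentiable on $(0,1)$, then one set is optimal for all $t\in[0,1]$. Let $\Sigma$ be the set of points $(t,x_1,\dots,x_n)$ satisfying the hypotheses of Lemma \ref{l33}. By uniqueness, it is enough to bound the probability $P_\Sigma$ that $(t,x_1,\dots,x_n)\in\Sigma$ for some $t$.

Split $\Sigma$ into disjoint Borel sets $\Sigma_G$ according to the first pair of optimal sets, in a fixed enumeration, for which \eqref{key} holds. Each $\Sigma_G$ lies on the smooth hypersurface $\{G=0,\ \partial_tG\ne0\}$. The projection of this hypersurface along a coordinate $\zeta\in\{t,x_1,\dots,x_n\}$ has Jacobian $|\partial_\zeta G|/|\nabla G|$, where $\nabla$ is the gradient in all $n+1$ variables. Put $w_i=(\ell Z_{x_i})^K$, and let $dA$ be the surface measure. We apply the area formula \cite[\S3.3]{EG} along $t$, then \eqref{key}, and then the area formula along each $x_i$:
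\begin{align}
n^nP_\Sigma&\le\sum_G\int_{\Sigma_G}\frac{|\partial_tG|}{|\nabla G|}\,dA
\le\frac C{n^2}\sum_{i=1}^n\sum_G\int_{\Sigma_G}w_i\frac{(\partial_iG)^2}{|\nabla G|}\,dA\notag\\
&=\frac C{n^2}\sum_{i=1}^n\int\Big(\sum_G\ \sum_{x_i:\,(t,x_1,\dots,x_n)\in\Sigma_G}w_i|\partial_iG|\Big)\,dt\prod_{j\ne i}dx_j .\label{rice}
\end{align}

Fix $t$ and all $x_j$ with $j\ne i$, and regard $f=F_t(m)$ as a function of $x_i$ on the circle. Each $H_t(S)$ is continuous and piecewise smooth in $x_i$. Its derivative jumps only when $x_i\in S$ passes another point of $S$, and then it jumps downward, since $c_t'\ge0=c_t'(0)$. Hence each $H_t(S)$, and so also $f$, is semiconcave. The second distributional derivative of $f$ is thus $f''dx_i-\nu$, with a nonnegative singular measure $\nu$.

At a point of $\Sigma_G$ both $H_t(S)$ and $H_t(S')$ touch $f$ from above. Their derivatives lie between the one-sided derivatives of $f$, so $|\partial_iG|\le\nu(\{x_i\})$. The bracket in \eqref{rice} is therefore at most
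$$
\int w_i\,d\nu=\int(w_if''+w_i'f')\,dx_i ,
$$
where we have integrated by parts on the circle.

Almost everywhere the optimal set is unique, and then it is locally constant. Let $s_i$ be the total length of its two arcs at $x_i$, with $s_i=0$ if $x_i$ is not chosen. Then $|f''|\le Cs_i$, and $|f'|\le Cs_i^2\le Cs_iaZ_{x_i}$ by \eqref{crude}. Also $|w_i'|\le2Kw_i/(RZ_{x_i})$. Consequently
$$
P_\Sigma\le\frac C{n^2}\int_0^1\sum_{i=1}^n\E[w_is_i]\,dt .
$$
By Lemma \ref{l31} there is $z_0\le C\ell$ such that $a\,\E[Z_{x_i}^{K+1};Z_{x_i}>z_0]\le C$. Since $\sum_is_i=2n$ and $s_i\le CaZ_{x_i}$,
$$
\sum_i\E[w_is_i]\le2n(\ell z_0)^K+Cn\ell^K\le Cn\ell^{2K}.
$$
Adding $\P(\mathcal E^c)\le C/n$ and renaming $2K$ as $K$ finishes the proof.
\end{proof}

\section{All numbers of vertices at once}\label{s4}

For admissible costs $c,c'$ put
$$
N_n(c,c')=\#\{3\le m\le n:\ S_m(c)\ne S_m(c')\}.
$$

\begin{theorem}\label{t2}
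There is an absolute constant $\kappa\in(0,\infty)$ with the following property. Let $\Pi$ be a Poisson process on $\mathbb R$ of intensity $\kappa$. For any admissible costs $c_1,\dots,c_r$ with indices $\tau_1\le\dots\le\tau_r$,
$$
\big(N_n(c_i,c_j)\big)_{i<j}\ \xrightarrow{\ d\ }\ \big(\Pi[\tau_i,\tau_j]\big)_{i<j},\qquad n\to\infty .
$$
\end{theorem}

Theorem \ref{t1} lets us discard the values of $m$ with $m/n$ near $0$ or $1$. For the other values the circle splits into independent blocks. As $m$ grows, the blocks receive their additional vertices in a certain order, and two costs disagree when they exchange two successive places in this order.

Let $e_1,e_2,\dots$ be independent standard exponential variables. Up to rotation and dilation, our sample is the one with spacings $e_1,\dots,e_n$ on a circle of length $T=e_1+\dots+e_n$. We use this model throughout the section and put $\eps=(2\pi/n)^2$. ``With high probability'' means with probability tending to one as $n\to\infty$.

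\subsection{Thresholds of a window}

A \emph{window} is a segment made of consecutive spacings, say $w=(e_1,\dots,e_k)$. Write $w=s\omega$, where $s$ is its length and $\omega$ lies in the unit simplex. Among the partitions of $w$ into $j$ arcs by sample points, take the one minimizing $\sum y^3$. Denote this minimum by $F_w(j)$, and the value of $\sum y^5$ for the same partition by $Q_w(j)$. For $1\le j<k$ define the \emph{thresholds} and their \emph{marks} by
$$
\lambda_j=F_w(j)-F_w(j+1),\qquad q_j=Q_w(j)-Q_w(j+1).
$$
They are homogeneous in $w$ of degrees $3$ and $5$. We have $|q_j|\le s^5$, and $\lambda_1\ge\lambda_2\ge\dots>0$ by Lemma \ref{l21}(i).

\begin{lemma}\label{l41}
Let $w$ consist of $k$ independent standard exponential spacings.

{\rm(i)} The probability that for some $j$ the two best partitions into $j$ arcs differ in $\sum y^3$ by at most $\eta$ does not exceed $3k^4\eta^{2/3}$.

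{\rm(ii)} Given $\omega$, each $\lambda_j$ has a density bounded at $\lambda$ by $k/\lambda$.

{\rm(iii)} For $i\ne j$ the law of $\lambda_i/\lambda_j$ has no atoms.
\end{lemma}

\begin{proof}
(i) The first arcs in which the two partitions differ have the same beginning; let their lengths be $u$ and $u+z$, $z>0$. There are at most $k^4$ choices of $j$ and of these arcs. Fix one. Each of the two partitions is the best of those containing its arc. Their costs therefore differ by $(u+z)^3-u^3-D$, where $z$ and $D$ do not depend on the first spacing of the two arcs. Given all other spacings, $u$ has density at most $1$. The set of $u\ge0$ for which $3zu^2+3z^2u$ lies in a given interval of length $2\eta$ has measure at most $\min(\sqrt{\eta/z},\,\eta/z^2)$. The density of $z$ is also at most $1$, and the integral of this minimum over $z>0$ is $3\eta^{2/3}$.

(ii) The length $s$ has a gamma law and is independent of $\omega$. The conditional density of $s^3\lambda_j(\omega)$ at $\lambda$ is $s^ke^{-s}/(3\lambda(k-1)!)\le k/\lambda$, where $s=(\lambda/\lambda_j(\omega))^{1/3}$.

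(iii) Let $x_0<\dots<x_k$ be the points of the window. The polynomials $(x_b-x_a)^3$, $a<b$, are linearly independent, as their mixed second derivatives show. Suppose that $\lambda_i=\varrho\lambda_j$ on a set of positive measure. This is then a polynomial identity for some fixed choice of the partitions involved. In each threshold the coefficients of the cubes add up to $-1$, so $\varrho=1$. By monotonicity $\lambda_l=\lambda_{l+1}$ on a set of positive measure for some $l$. But the polynomial identity $F_w(l)+F_w(l+2)=2F_w(l+1)$ forces the three partitions to have the same arcs, which is impossible.
\end{proof}

\subsection{Blocks and crossings}

Fix a large number $\Lambda$ and put
$$
I=[1/\Lambda,\Lambda],\qquad p=e^{-2\Lambda},\qquad\delta=3\Lambda^{-1/3}.
$$
In this subsection $C$ may also depend on $\Lambda$ and on the set $V$ below. Call a sample point a \emph{pivot} if both adjacent spacings exceed $\Lambda$. By \eqref{gain}, adding a pivot to a nonempty set lowers its cost by at least a fixed multiple of $\Lambda^3$. So for $\Lambda$ large enough, depending on the costs,
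\begin{equation}\label{pivot}
\text{every minimizer of \eqref{lagr} with $\lambda\le\Lambda$ contains all pivots.}
\end{equation}

Let $B_1,B_2,\dots$ be the windows between successive pivots of the infinite sequence $(e_j)$; we call them \emph{blocks}. Let $D_k'\subset\mathbb R_+^k$ be the set of vectors with no two adjacent entries above $\Lambda$. Let $D_k$ be its subset on which the first and last entries exceed $\Lambda$. The joint density of the blocks factorizes, so they are i.i.d., with density $e^{-s}$ on $\bigcup_kD_k$. Note that
\begin{equation}\label{geom}
\P\{(e_1,\dots,e_k)\in D_k'\}\le(1-p)^{\lfloor k/2\rfloor}.
\end{equation}
In particular, the length of a block and its number of spacings have all moments. Let $B_1,\dots,B_{\nu_n}$ be the blocks which end before $e_n$. By the law of large numbers $\nu_n/n\to p$. The rest of the circle is a window $B_0$ containing $e_n$ and $e_1$.

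To the $j$th threshold of a block $s\omega\in D_k$ we attach the \emph{shape} $\alpha=(k,j,\omega)$. A shape and the value $\lambda$ of the threshold determine the block, through $s=(\lambda/\lambda_j(\omega))^{1/3}$. They also determine the mark, which has the form $q_\alpha(\lambda)=\gamma_\alpha\lambda^{5/3}$. Let $d\alpha$ be the product of counting measure in $(k,j)$ and $d\omega_1\cdots d\omega_{k-1}$. The mean measure of the pairs $(\alpha,\lambda)$ of one block is $f_\alpha(\lambda)\,d\lambda\,d\alpha$, where
$$
f_\alpha(\lambda)=\frac{s^ke^{-s}}{3\lambda}\,\one\{s\omega\in D_k\}.
$$
Each $f_\alpha$ is piecewise continuous, and
\begin{equation}\label{dom}
\int(1+|\gamma_\alpha|)\sup_{\lambda\in I}f_\alpha(\lambda)\,d\alpha<\infty .
\end{equation}
Indeed, $|\gamma_\alpha|\le Cs^5$ for $\lambda\in I$, and $s\omega\in D_k$ implies $u\omega\in D'_k$ for $u\le s$. Using only the values $u\in[s-\frac s{2k},s]$, we find
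$$
(1+s^5)s^ke^{-s}\one\{s\omega\in D_k\}\le Ck\int_0^\infty(1+u^5)u^{k-1}e^{-u}\one\{u\omega\in D_k'\}\,du .
$$
So the integral \eqref{dom} is at most $C\sum_kk^2\,\E[1+(e_1+\dots+e_k)^5;\,D'_k]$. This is finite by \eqref{geom} and the Cauchy--Schwarz inequality. We may therefore define
\begin{equation}\label{kappa}
\kappa_\Lambda=2\pi^2p^2\int_I\!\iint|q_\alpha(\lambda)-q_{\alpha'}(\lambda)|\,f_\alpha(\lambda)f_{\alpha'}(\lambda)\,d\alpha\,d\alpha'\,d\lambda<\infty .
\end{equation}

Say that thresholds $\lambda,\lambda'\in I$ of two different blocks, with marks $q,q'$, \emph{cross at time} $\tau$ if
$$
\lambda+\tau\eps q=\lambda'+\tau\eps q'.
$$
Let $\xi_n$ be the point process on $\mathbb R$ of all crossing times among $B_1,\dots,B_{\nu_n}$.

\begin{lemma}\label{l42}
We have $\kappa_\Lambda>0$, and $\xi_n$ converges in distribution to a Poisson process of intensity $\kappa_\Lambda$. For any bounded interval, with high probability no block takes part in two of these crossings with times in that interval.
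\end{lemma}

\begin{proof}
Let $V$ be a finite union of bounded intervals, and let $Y_{ij}$ count the crossings between $B_i$ and $B_j$ with times in $V$. The substitution $\lambda'=\lambda+\eps z$ gives
$$
\frac{\E Y_{12}}\eps=\int\one\big\{\lambda,\lambda'\in I,\ z\in(q_\alpha(\lambda)-q_{\alpha'}(\lambda'))V\big\}\,f_\alpha(\lambda)f_{\alpha'}(\lambda')\,dz\,d\lambda\,d\alpha\,d\alpha' .
$$
The integrand vanishes unless $|z|\le C(|\gamma_\alpha|+|\gamma_{\alpha'}|)$. As $\eps\to0$, it converges almost everywhere to the same expression with $\lambda'=\lambda$. By \eqref{dom} and dominated convergence,
\begin{equation}\label{mean}
\tfrac12(pn)^2\,\E Y_{12}\to\kappa_\Lambda|V| .
\end{equation}

Any other pair of thresholds of the same two blocks has the form $\varrho\lambda,\varrho'\lambda'$, where $\varrho$ is a ratio of thresholds of $\omega$ and $\varrho'$ one of $\omega'$. In at least one of these ratios the two indices are different. By Lemma \ref{l41}(iii), $\varrho\ne\varrho'$ for almost all $(\alpha,\alpha')$. For fixed $z,\lambda,\alpha,\alpha'$ and small $\eps$, this other pair then has no crossing in $V$. Inserting $\one\{Y_{12}\ge2\}$ in the integral, we obtain the first of the relations
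\begin{equation}\label{second}
\E[Y_{12};\,Y_{12}\ge2]=o(n^{-2}),\qquad \E[Y_{12}Y_{13}]=O(n^{-4}).
\end{equation}
The second holds because \eqref{dom} gives $\E[Y_{12}\mid B_1]\le C\eps k(1+s^5)$, where $k$ and $s$ refer to $B_1$. As $\nu_n\le n$, \eqref{second} proves the last assertion of the lemma.

Consider the crossings among the first $\lfloor pn\rfloor$ blocks. By \eqref{mean} their mean number in $V$ tends to $\kappa_\Lambda|V|$. By \eqref{mean}, \eqref{second} and the Silverman--Brown theorem, the probability that there are none in $V$ tends to $e^{-\kappa_\Lambda|V|}$. By Kallenberg's criterion \cite[Theorem A.1]{LLR}, these two limits for all $V$ imply convergence to the Poisson process. We may replace $\lfloor pn\rfloor$ by $\nu_n$. Indeed, for small $\beta>0$, the mean number of crossings in $V$ among the first $(p+\beta)n$ blocks which involve a block beyond the first $(p-\beta)n$ is $O(\beta)$.

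Finally, consider blocks $(e_1,e_2,e_3)$ with $e_2<\Lambda<e_1<e_3$. For them
$$
\lambda_2=3e_1e_2(e_1+e_2),\qquad q_2=\tfrac53\lambda_2(e_1^2+e_1e_2+e_2^2).
$$
For every $\lambda\in I$ they give a nonempty open set of shapes with $f_\alpha(\lambda)>0$. On this set $\gamma_\alpha$ is a nonconstant analytic function of $e_2/e_1$. Hence $\kappa_\Lambda>0$.
\end{proof}

\subsection{From crossings to polygons}

\begin{lemma}\label{l43}
Let $c_0,c_1$ be admissible costs with indices $\tau_0\le\tau_1$, and let $\Lambda$ be large and fixed. With high probability
$$
\#\{m\in[\delta n,(1-\delta)n]:\ S_m(c_0)\ne S_m(c_1)\}\ \le\ \xi_n[\tau_0,\tau_1]\ \le\ N_n(c_0,c_1).
$$
\end{lemma}

\begin{proof}
Call a window on the circle \emph{short} if it has at most $\log^2n$ spacings. With high probability $B_0,\dots,B_{\nu_n}$ are short by \eqref{geom}, all spacings are at most $2\log n$, and $|T-n|\le n^{3/5}$. We work on this event. For arcs inside short windows it gives
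\begin{equation}\label{expand}
c_i(y)=y^3+\tau_i\eps y^5+O(n^{-7/3}),\qquad i=0,1 .
\end{equation}
Put $\eta=n^{-7/4}$. With high probability all short windows have the following properties.
\begin{enumerate}
\item[(a)] For each number of arcs, the best partition beats all others in $\sum y^3$ by more than $\eta$.
\item[(b)] No threshold is within $\eta$ of an endpoint of $I$.
\item[(c)] Thresholds $\lambda,\lambda'\in I$ of two disjoint windows, one of which contains $e_1$, differ by more than $\eta$.
\item[(d)] Thresholds $\lambda,\lambda'\in I$ of any two disjoint windows satisfy
$$|\lambda-\lambda'+\tau_i\eps(q-q')|>n^{-9/4},\qquad i=0,1.$$
\end{enumerate}
Indeed, windows in given disjoint positions are independent. Up to powers of $\log n$, Lemma \ref{l41}(i),(ii) and the union bound give the failure probabilities $n\eta^{2/3}$, $n\eta$, $n\eta$ and $n^2n^{-9/4}$, all of which tend to zero. In (d) we condition on the second window and on the shape of the first. Only shapes with $|\gamma_\alpha|=O(\log^{15}n)$ can occur on our event, and for them $\lambda+\tau_i\eps\gamma_\alpha\lambda^{5/3}$ has derivative at least $1/2$ on $I$.

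By (a) and \eqref{expand}, in each of $B_0,\dots,B_{\nu_n}$ the optimal partitions for $c_i$ are those for the cubic cost. The successive decrements of the optimal $c_i$-cost in such a window are therefore
\begin{equation}\label{shift}
\lambda_j^{(i)}=\lambda_j+\tau_i\eps q_j+o(n^{-9/4})=\lambda_j+o(\eta).
\end{equation}
They are nonincreasing in $j$ by Lemma \ref{l21}(i). By (b), the numbers $\lambda_j$, $\lambda_j^{(0)}$ and $\lambda_j^{(1)}$ are either all above $I$, all in $I$, or all below $I$.

Let $\mathcal T$ be the collection of all thresholds of $B_0,\dots,B_{\nu_n}$ lying in $I$. Let $m_0$ be $\nu_n+1$ plus the number of their thresholds above $I$. For $i=0,1$, order $\mathcal T$ by decreasing $\lambda^{(i)}$. By (c), (d) and \eqref{shift}, ties can occur only inside one window, and we break them by increasing $j$.

Let $0\le r\le|\mathcal T|$, and select the thresholds above $I$ together with the first $r$ elements of $\mathcal T$. In each window take the optimal partition with one arc more than the number of its selected thresholds. Some $\lambda\in I$ separates, in the weak sense, the selected values $\lambda^{(i)}$ from the others. By \eqref{pivot} the problem \eqref{lagr} for this $\lambda$ splits over the windows, and by convexity our set solves it. Hence this set is $S_{m_0+r}(c_i)$. In each window the selected thresholds form an initial segment. Thus $S_{m_0+r}(c_0)\ne S_{m_0+r}(c_1)$ if and only if the first $r$ elements in the two orders form different sets.

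By (c), (d) and \eqref{shift}, the pairs on which the two orders disagree are exactly the crossings counted by $\xi_n[\tau_0,\tau_1]$. By Lemma \ref{l42} these pairs are disjoint with high probability. An element lying between the members of a reversed pair would itself be reversed with one of them. So the two orders differ by disjoint transpositions of neighbours, and each of these affects exactly one $r$. We have shown that
$$
\#\{m\in[m_0,m_0+|\mathcal T|]:\ S_m(c_0)\ne S_m(c_1)\}=\xi_n[\tau_0,\tau_1].
$$

It remains to locate this range. In each window the partition for $r=0$ minimizes $\sum(y^3+\Lambda)$, so two adjacent arcs in it have total length at least $\Lambda^{1/3}$. Hence $m_0\le\nu_n+1+2T\Lambda^{-1/3}\le\delta n$ with high probability. The partition for $r=|\mathcal T|$ minimizes $\sum(y^3+1/\Lambda)$, so it uses every point whose two spacings exceed $\Lambda^{-1/3}$. Hence
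$$
n-m_0-|\mathcal T|\le2\,\#\{j\le n:e_j\le\Lambda^{-1/3}\}\le\delta n
$$
with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Summing the bound of Theorem \ref{t1} over $m$ gives $\E N_n(c_0,c_1)\le C$. For large $n$, the values of $m$ outside $[\delta n,(1-\delta)n]$ contribute at most $C\sqrt\delta$. Here $C$ does not depend on $\Lambda$. By Lemma \ref{l43},
\begin{equation}\label{approx}
\limsup_{n\to\infty}\P\{N_n(c_0,c_1)\ne\xi_n[\tau_0,\tau_1]\}\le C\Lambda^{-1/6}.
\end{equation}

Fix one pair of costs with $\tau_1-\tau_0=1$. By Lemma \ref{l42} and \eqref{approx}, all limit points of $\P\{N_n(c_0,c_1)=0\}$ are within $C\Lambda^{-1/6}$ of $e^{-\kappa_\Lambda}$. Hence $e^{-\kappa_\Lambda}$ converges as $\Lambda\to\infty$. The second inequality of Lemma \ref{l43} and Fatou's lemma give $\kappa_\Lambda\le\sup_n\E N_n(c_0,c_1)\le C$. So there is a finite limit
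\begin{equation}\label{lim}
\kappa=\lim_{\Lambda\to\infty}\kappa_\Lambda ,
\end{equation}
and by \eqref{kappa} it does not depend on the costs.

Now apply \eqref{approx} to each of the pairs $c_i,c_j$, use Lemma \ref{l42}, and let $\Lambda\to\infty$. This gives the joint convergence. Finally, the second inequality of Lemma \ref{l43} implies $e^{-\kappa}\le e^{-\kappa_\Lambda}<1$, so that $\kappa>0$.
\end{proof}

\section{Inscribed and circumscribed polygons}\label{s5}

Let $N_n^{\ar,\pe}$ be the number of $m\in\{3,\dots,n\}$ with $S_m^{\ar}\ne S_m^{\pe}$, and define $N_n^{\pe,\ta}$ and $N_n^{\ar,\ta}$ in the same way.

\begin{theorem}\label{t3}
Let $U_1,\dots,U_n$ be independent and uniform on the circle.

{\rm(i)} There are absolute constants $C,K$ such that each $m\in\{3,\dots,n\}$ is exceptional with probability at most $Cn^{-1}\log^K(en/m)$.

{\rm(ii)} Let $Y,Y'$ be independent Poisson variables with means $3\kappa/80$ and $9\kappa/80$. Then, as $n\to\infty$,
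$$
\big(N_n^{\ar,\pe},\,N_n^{\pe,\ta},\,N_n^{\ar,\ta}\big)\xrightarrow{\ d\ }(Y,\,Y',\,Y+Y').
$$

{\rm(iii)} With probability tending to one, $S_m^{\pe}\in\{S_m^{\ar},S_m^{\ta}\}$ for all $3\le m\le n$. The number of exceptional $m$ is asymptotically Poisson with mean $3\kappa/20$. In particular,
$$
\lim_{n\to\infty}\P\{S_m^{\ar}=S_m^{\pe}=S_m^{\ta}\ \text{ for all }\ 3\le m\le n\}=e^{-3\kappa/20}\in(0,1).
$$
\end{theorem}

The three sets minimize $H$ for the functions
\begin{align*}
c_{\ar}(\theta)&=6(\theta-\sin\theta)=\theta^3-\tfrac1{20}\theta^5+\dots,\\
c_{\pe}(\theta)&=24\big(\theta-2\sin\tfrac\theta2\big)=\theta^3-\tfrac1{80}\theta^5+\dots,\\
c_{\ta}(\theta)&=12\big(2\tan\tfrac\theta2-\theta\big)=\theta^3+\tfrac1{10}\theta^5+\dots
\end{align*}
For each of them $c''(\theta)/\theta$ is smooth, even and positive on $(-\pi,\pi)$. So each agrees on $[0,3\pi/4]$ with an admissible cost. We fix three such modifications. The next lemma shows that passing to them is harmless.

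\begin{lemma}\label{l51}
There is $d_0>0$ such that, if all spacings on the unit circle are less than $d_0$, then for each of these six functions and each $3\le m\le n$ all arcs of every optimal $m$-set are less than $3\pi/4$.
\end{lemma}

\begin{proof}
Each function $c$ is nonnegative and nondecreasing on $[0,2\pi]$, and adding a point does not increase $H$. For the original functions the latter is clear from their geometric meaning. Choose $k$ with $kc(2\pi/k)<c(3\pi/4)$. For small $d_0$ the sample contains a nearly regular $k$-gon with $H<c(3\pi/4)$. This settles all $m\ge k$.

For $3\le m<k$ the function $\sum c(\theta_j)$ is lower semicontinuous on the simplex $\sum\theta_j=2\pi$. Its only minimum is at the regular polygon, by strict convexity or, for the original area, by the classical extremal property \cite{YB}. It is continuous near that point, where all arcs are at most $2\pi/3$. Its minimum over the compact set $\{\max_j\theta_j\ge3\pi/4\}$ is strictly larger. So for small $d_0$ a nearly regular $m$-gon of the sample is better than every polygon in that set.
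\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The hypothesis of Lemma \ref{l51} fails with probability at most $n(1-d_0/2\pi)^{n-1}$. When it holds, each original function and its modification have the same optimal sets for all $m\ge3$. Hence (i) follows from Theorem \ref{t1}, and (ii) from Theorem \ref{t2} with the indices $-4/80$, $-1/80$ and $8/80$.

By (ii), $N_n^{\ar,\ta}=N_n^{\ar,\pe}+N_n^{\pe,\ta}$ with high probability. In that case the triangle inequality
$$
\one\{S_m^{\ar}\ne S_m^{\ta}\}\le\one\{S_m^{\ar}\ne S_m^{\pe}\}+\one\{S_m^{\pe}\ne S_m^{\ta}\}
$$
is an equality for every $m$. So $S_m^{\pe}$ always equals one of the other two sets, and the number of exceptional values is $N_n^{\ar,\ta}$. This proves (iii).
\end{proof}

\section{The constants}\label{s6}

The extremal values and the extremal sets depend on different terms of the Taylor series of the kernels \eqref{four}. The cubic terms have absolute values $\theta^3/24$, $\theta^3/12$, $\theta^3/12$ and $\theta^3/24$. Thus $|g''(2\pi/m)|$ is the same, up to a factor $1+O(m^{-2})$, for the first and fourth kernels, and also for the second and third. With the formula for $\mathcal K_m(g)$ this accounts for the pairing of the constants noticed in \cite{KN}. The size of the cubic term has no effect on the optimal sets. By Theorem \ref{t2}, the limit law of the number of disagreements depends only on the ratios $\tau$ of the quintic terms to the cubic ones. In particular, two admissible costs of equal index have, with high probability, the same optimal $m$-set for every $3\le m\le n$.

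If the indices differ, the factor $1/n$ in Theorem \ref{t1} cannot be replaced by $o(1/n)$, since the mean number of disagreements would then tend to zero. We do not know whether the logarithmic factor is needed when $m=o(n)$. The constant $\kappa$ is determined by \eqref{kappa} and \eqref{lim}, which involve only the minimization of a sum of cubes over Poisson points on a line. We have not found a closed form for it.

\end{document}
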